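# Mini-batch Noise Regularizes a Stochastic Projection-free Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the Frank-Wolfe algorithm on a fixed sample of size $T$, with each gradient computed from a freshly drawn constant fraction of the observations. The gradient noise does not vanish, and we show that it acts as a penalty whose strength is set by the noise level $\sigma$ of the data. For least squares with Gaussian design, over any compact convex set containing the parameter, we bound the distance between the last iterate and an explicit penalized denoiser. We then consider $\ell_1$ and trace-norm balls whose radius is too large by a constant factor. At bounded signal-to-noise ratio, the algorithm attains the minimax rates $\sigma^2k\log n/T$ for $k$-sparse vectors and $\sigma^2k\max(m_1,m_2)/T$ for rank-$k$ matrices, without early stopping or knowledge of $\sigma$ and $k$. The first rate requires a well-conditioned design and $T\le n^c$, where $c<1$ depends on the batch fraction. The second requires an isotropic design and $T\le m_1m_2$. The sparse result extends to smooth strongly convex losses with Rademacher design. For each ball, we give an example in which every accurate minimizer of the empirical risk is worse by a power of the dimension.

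## 1 Introduction

Consider the empirical risk minimization problem

$$\min_{\theta\in\mathcal C}\ F_T(\theta):=\frac1T\sum_{i=1}^Tf_i(\theta),\tag{1}$$

where $\mathcal C$ is a compact convex subset of a Euclidean space and the convex losses $f_i$ come from $T\ge2$ independent observations. The goal behind (1) is to estimate a parameter $\bar\theta$ whose dimension may greatly exceed $T$.

Lafond, Wai and Moulines (2015) proved that stochastic Frank-Wolfe has a fast rate when the objective is strongly convex, the gradient errors decay, and the solution is interior to $\mathcal C$. Their experiments obtain an interior solution by using a ball of radius $1.1$ times the norm of $\bar\theta$.

This leaves a difficulty in high dimension. Every point of the $\ell_1$ ball of radius $r$ in $\mathbb R^n$ is within Euclidean distance $r/\sqrt n$ of the boundary, so the constant in their rate grows with $n$. Moreover, a solution of (1) can spend the excess radius on fitting noise. We ask whether stochastic Frank-Wolfe can nevertheless reach a rate governed by the sparsity or the rank of $\bar\theta$.

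In the models studied below it can, if the gradient noise is kept. We analyze the plain mini-batch method.

**Algorithm 1** Stochastic Frank-Wolfe (sFW) with batch fraction $\alpha\in(0,1/2]$.

1. **Initialize:** $\theta_1\in\mathcal C$ and $b:=\alpha T$.
2. **For** $t=1,2,\dots$:
   - Form $B_t$ by including each $i\in[T]$ independently with probability $\alpha$.
   - Set $\hat\nabla_t=b^{-1}\sum_{i\in B_t}\nabla f_i(\theta_t)$.
   - Update
   $$a_t\in\arg\min_{a\in\mathcal C}\langle a,\hat\nabla_t\rangle,\qquad\theta_{t+1}=\theta_t+\tfrac2{t+1}(a_t-\theta_t).\tag{2}$$

The mechanism is easiest to see on the $\ell_1$ ball. A coordinate is selected regularly only if its gradient can compete with the largest coordinate of the batch noise. When no coordinate can, the atoms are scattered and their average is small. The excess radius is thus spent harmlessly, and the batch noise plays the part of the Lasso threshold. The main obstacle to a proof is that all batches come from one sample, so they might keep selecting the same spurious directions.

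**Organization.** Section 2 identifies the implicit penalty and reduces Gaussian regression to a denoising problem. Section 3 derives the sparse and low-rank rates. Section 4 compares sFW with the solutions of (1). Deferred proofs are in Appendix A.

**Notation.** Let $[T]=\{1,\dots,T\}$. The Euclidean (or Frobenius) norm is $\|\cdot\|_2$, and $\|x\|_\Sigma^2=\langle x,\Sigma x\rangle$. The entrywise product is $\odot$. We set

$$h(x):=\max_{a\in\mathcal C}\langle x,a\rangle,\qquad|x|_{\mathcal C}:=h(x)+h(-x).$$

The symbol $\lesssim$ hides constants that depend only on the kurtosis bound in H3, unless stated otherwise.

### 1.1 Contributions & Related Works

Our main results are Theorem 2 and Propositions 1–3. The table shows their consequences in two examples from Section 4. Both have standard Gaussian design and noise, a fixed radius $r>1$, $\alpha=1/2$ and $t\ge T$. The entries are squared estimation errors, in expectation for sFW and with probability tending to one for (1).

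| Example | Solutions of (1) | Algorithm 1 |
|---|---|---|
| $\ell_1$ ball, $\bar\theta=e_1$, $n=T^4$ | at least $c(T\log T)^{-1/2}$ | $O(T^{-1}\log T)$ |
| Trace-norm ball in $\mathbb R^{m\times m}$, $\bar\theta=e_1e_1^\top$, $T=m^2$ | at least $c\,m^{-7/10}$ | $O(m^{-1})$ |

Analyses of stochastic projection-free methods usually drive the gradient error to zero, by aggregation (Hazan and Kale, 2012; Lafond et al., 2015) or by growing batches and variance reduction (Hazan and Luo, 2016; Négiar et al., 2020). In our examples, a method that succeeds in solving (1) loses a polynomial factor in accuracy. To our knowledge, the minimax sparse and low-rank rates have not been obtained before from the batch noise of Frank-Wolfe.

The equivalence between perturbed linear optimization and regularization is classical (Hofbauer and Sandholm, 2002; Abernethy et al., 2014). The closest use of it is by Dubois-Taine et al. (2022), who inject perturbations to accelerate a parallel Frank-Wolfe method. They mention using gradient noise as the perturbation, and note that their analysis does not cover this. Theorem 1 is a short quantitative form of this principle. The new work lies in handling data reuse and iterate-dependent noise, and in bounding the risk.

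The rates themselves are known for explicit penalties, without our restrictions on the signal and the sample size (Bickel et al., 2009; Candès and Plan, 2011). For sparse vectors they are also known with unknown $\sigma$ (Belloni et al., 2011). Implicit versions exist for gradient descent on nonconvex reparametrizations, through early stopping (Vaškevičius et al., 2019) or injected label noise (Pillaud-Vivien et al., 2022; see also arXiv:2612.13581). Subsampling is a familiar regularizer in boosting (Friedman, 2002), and our use of selection probabilities is related to stability selection (Meinshausen and Bühlmann, 2010).

The fact that overlapping batches select nearly orthogonal noise atoms is an instance of disorder chaos. Chatterjee (2008) and Bordenave et al. (2020) proved such results for top eigenvectors. We need an overlap of order $1/m_1$ for a class of spectral functions, and prove it in Lemma 5 through a Nash-type inequality. Marcinek and Yau (2020) use related energy methods for eigenvector dynamics.

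## 2 Main Results

We first study the update (2) for a general objective $f$.

**H1.** *The gradient estimate is $\hat\nabla_t=\nabla f(\theta_t)-\xi_t+e_t$. Here $\xi_t$ is independent of $\theta_t$ and has the law of a fixed integrable vector $\xi$, and $e_t$ is arbitrary.*

**H2.** *The function $f$ is convex and differentiable, and for all $\theta,a\in\mathcal C$ and $\gamma\in[0,1]$,*
$$f(\theta+\gamma(a-\theta))\le f(\theta)+\gamma\langle\nabla f(\theta),a-\theta\rangle+\gamma^2C_f/2.$$

Let $\Phi(g):=\mathbb Eh(g+\xi)$ and let $\Omega$ be its convex conjugate. Since $\Phi-h$ is bounded, $\Omega$ has domain $\mathcal C$ and $\partial\Phi(g)\subseteq\mathcal C$. Define the weights $\lambda_{s,t}:=2s/(t(t+1))$ for $s\in[t]$. They sum to one.

**Theorem 1.** *Assume H1 and H2. For every $g$, every $y\in\partial\Phi(g)$ and every $t\ge1$,*

$$\mathbb E\big[f(\theta_{t+1})-f(y)+\langle g,\theta_{t+1}-y\rangle\big]\le\frac{2C_f}{t+1}+\sum_{s=1}^t\lambda_{s,t}\,\mathbb E|e_s|_{\mathcal C}.\tag{3}$$

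**Remark 1.** A minimizer $\theta^\circ$ of $f+\Omega$ satisfies $\theta^\circ\in\partial\Phi(-\nabla f(\theta^\circ))$. If $f$ is $\mu$-strongly convex and $e_t=0$, then (3) gives $\mathbb E\|\theta_t-\theta^\circ\|_2^2\le4C_f/(\mu t)$ for $t\ge2$. Thus sFW solves a penalized problem.

*Proof.* Write $\nabla_t=\nabla f(\theta_t)$. The choice of $a_t$ gives $\langle\xi_t-\nabla_t,a_t\rangle\ge h(\xi_t-\nabla_t)-|e_t|_{\mathcal C}$. Also, $\langle\xi_t+g,a_t\rangle\le h(\xi_t+g)$. Subtracting and using H1,

$$\mathbb E\langle\nabla_t+g,a_t\rangle\le\mathbb E[\Phi(g)-\Phi(-\nabla_t)]+\mathbb E|e_t|_{\mathcal C}\le\mathbb E\langle\nabla_t+g,y\rangle+\mathbb E|e_t|_{\mathcal C}.$$

Call the left side of (3) $U_{t+1}$, and set $\gamma_t=2/(t+1)$. Applying H2 and convexity to $f+\langle g,\cdot\rangle$, as in the usual analysis (Jaggi, 2013), we get

$$U_{t+1}\le(1-\gamma_t)U_t+\gamma_t\mathbb E|e_t|_{\mathcal C}+\gamma_t^2C_f/2.$$

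Multiply by $t(t+1)$ and sum. □

We now return to Algorithm 1.

**H3.** *The losses are $f_i(\theta)=\frac12(Y_i-\langle X_i,\theta\rangle)^2$, where $Y_i=\langle X_i,\bar\theta\rangle+w_i$ and $\bar\theta\in\mathcal C$. The $X_i$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The $w_i$ are i.i.d., centered and independent of the design, with variance $\sigma^2>0$ and $\mathbb Ew_i^4\le\kappa_4\sigma^4$.*

Let $G\sim\mathcal N(0,\Sigma)$, and let $D$ be the diameter of $\mathcal C$ in $\|\cdot\|_\Sigma$. Define

$$\mathcal W:=\mathbb Eh(G),\qquad\omega:=\frac{\mathcal W+D\sqrt{\log T}}{\sqrt b},\qquad\tau:=\sigma\sqrt{\frac1b-\frac1T}.$$

Let $\Omega_\tau$ be the conjugate of the smooth function $\Phi_\tau(g):=\mathbb Eh(g+\tau G)$. For $Z\sim\mathcal N(0,\sigma^2\Sigma/T)$ independent of $G$, define a denoiser and its risk by

$$\hat\theta:=\arg\min_\theta\Big\{\tfrac12\|\theta-\bar\theta\|_\Sigma^2-\langle Z,\theta\rangle+\Omega_\tau(\theta)\Big\},\qquad R:=\mathbb E\|\hat\theta-\bar\theta\|_\Sigma^2.\tag{4}$$

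**Theorem 2.** *Consider Algorithm 1 under H3, on any compact convex set $\mathcal C$. One can construct $Z$ from the data so that, for all $t\ge1$,*

$$\mathbb E\|\theta_t-\hat\theta\|_\Sigma^2\lesssim\omega\Big(\sqrt R+\omega+\frac\sigma{\sqrt b}\Big)+\frac{D^2}t.\tag{5}$$

*In particular,*

$$\mathbb E\|\theta_t-\bar\theta\|_\Sigma^2\lesssim R+\omega^2+\frac{\sigma^2}b+\frac{D^2}t.\tag{6}$$

**Remark 2.** Since $\Omega_\tau=\tau\Omega_1$, the penalty is proportional to the unknown noise level. When the last three terms of (6) are $o(R)$, (5) shows that the risk of sFW is $(1+o(1))R$.

*Proof.* The algorithm is invariant under linear changes of variables, so we may assume $\Sigma=I$. Let $\mathbf X$ be the matrix with rows $X_i$, and set

$$q(\theta):=\frac{\|\mathbf X(\theta-\bar\theta)\|_2^2}{2T},\qquad\varepsilon:=\sup_{x\in\mathcal C-\mathcal C}\Big|\frac{\|\mathbf Xx\|_2}{\sqrt T}-\|x\|_2\Big|.$$

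For independent isotropic rows with bounded sub-Gaussian norm, the matrix deviation inequality (Liaw et al., 2017) states that $\sqrt T\varepsilon\lesssim\mathcal W+uD$ with probability at least $1-2e^{-u^2}$. Hence

$$\mathbb E\varepsilon^2\lesssim\frac{\mathcal W^2+D^2}T,\qquad\Big|q(\theta)-\tfrac12\|\theta-\bar\theta\|_2^2\Big|\le\varepsilon\|\theta-\bar\theta\|_2+\frac{\varepsilon^2}2\quad(\theta\in\mathcal C).\tag{7}$$

**Decomposition of the noise.** Let $\kappa=\sqrt{(1-\alpha)/\alpha}$ and write $\mathbf 1\{i\in B_t\}/b=(1+\kappa\eta_{t,i})/T$. The $\eta_{t,i}$ are i.i.d. with mean zero, variance one and fourth moment at most $1/\alpha$. Note that $\kappa/\sqrt T\le1/\sqrt b$ and $\tau=\kappa\sigma/\sqrt T$.

Put $v_0=w/(\sigma\sqrt T)$ and $v_t=\eta_t\odot v_0$. Let $u_0$ be the normalization of $v_0$. For $t\ge1$, let $u_t$ be the normalized projection of $v_t$ onto $u_0^\perp$. If a vector to be normalized is zero, choose a unit vector by a fixed rule, in $u_0^\perp$ when $t\ge1$. Define

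$$Z:=\frac\sigma{\sqrt T}\mathbf X^\top u_0,\qquad\xi_t:=Z+\tau\mathbf X^\top u_t.$$

Then $Z$ has the required law and is independent of $(w,\eta)$. Conditionally on the data, H1 holds for $f=q$, with

$$e_t=\frac\kappa T\mathbf X^\top\big(\eta_t\odot\mathbf X(\theta_t-\bar\theta)\big)+\frac\sigma{\sqrt T}\mathbf X^\top\big(u_0-v_0+\kappa(u_t-v_t)\big).$$

H2 holds with $C_q\le(D+\varepsilon)^2$. The next two lemmas are proved in the appendix.

**Lemma 1.** *For all $t\ge0$, $\mathbb E\|u_t-v_t\|_2^2\lesssim1/b$. Moreover, $\mathbb E\langle u_1,u_2\rangle^2\lesssim1/b$.*

**Lemma 2.** *The variable $M:=\sup_{\|x\|_2=1}\mathbb E_{\eta_1}|\mathbf X^\top(\eta_1\odot x)|_{\mathcal C}$ satisfies $\mathbb EM^2\lesssim\mathcal W^2+D^2\log T$.*

Let $x_t^2:=\mathbb E\|\theta_t-\hat\theta\|_2^2$. The vector $\eta_t$ is independent of the data and of $\theta_t$, and $\mathbf X$ is independent of $(w,\eta)$. Therefore

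$$\mathbb E|e_t|_{\mathcal C}\lesssim\frac{\mathbb E[M(\|\theta_t-\bar\theta\|_2+\varepsilon)]}{\sqrt b}+\frac{\sigma\mathcal W}b\lesssim\omega\Big(x_t+\sqrt R+\omega+\frac\sigma{\sqrt b}\Big).\tag{8}$$

**Choice of the comparator.** Let $a(x)$ be a measurable maximizer of $\langle x,\cdot\rangle$ on $\mathcal C$, and let $g:=\bar\theta-\hat\theta$. Optimality in (4) reads

$$\hat\theta=\nabla\Phi_\tau(Z+g)=\mathbb E_G\,a(Z+g+\tau G).$$

Set $y:=\mathbb E[a(g+\xi_1)\mid\text{data}]$. This is a subgradient at $g$ of the function $\Phi$ defined conditionally on the data. With $\psi(x):=a(Z+g+\tau x)-\hat\theta$,

$$\mathbb E\|y-\hat\theta\|_2^2=\mathbb E\langle\psi(\mathbf X^\top u_1),\psi(\mathbf X^\top u_2)\rangle.$$

Condition on $(w,\eta,Z)$. Since $u_1,u_2\perp u_0$, the two arguments of $\psi$ are standard Gaussian vectors with correlation $\varrho=\langle u_1,u_2\rangle$. The function $\psi$ has Gaussian mean zero and norm at most $D$. By its Hermite expansion, the conditional expectation equals $\sum_{j\ge1}c_j(Z)\varrho^j$, with $c_j\ge0$ and $\sum_jc_j\le D^2$. This is at most $c_1(Z)\varrho+D^2\varrho^2$.

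Now $Z$ is independent of $\varrho$. Since $\mathbb E[v_1\mid w]=0$,

$$0\le\mathbb E\varrho=\mathbb E\big\|\mathbb E[u_1\mid w]\big\|_2^2\le\mathbb E\|u_1-v_1\|_2^2.$$

Lemma 1 thus gives

$$\mathbb E\|y-\hat\theta\|_2^2\lesssim D^2/b\lesssim\omega^2.\tag{9}$$

**Recursion.** Apply Theorem 1 conditionally on the data, and take expectations. The function $\frac12\|\theta-\bar\theta\|_2^2+\langle g,\theta\rangle$ differs from $\frac12\|\theta-\hat\theta\|_2^2$ by a term that does not depend on $\theta$. With $A:=\omega(\sqrt R+\omega+\sigma/\sqrt b)\ge\omega^2$, the estimates (7)–(9) give

$$x_{t+1}^2\lesssim A+\frac{D^2}t+\sqrt A\Big(x_{t+1}+\sum_{s\le t}\lambda_{s,t}x_s\Big).\tag{10}$$

By the inequalities of Young and Jensen, for some constant $c\ge1$,

$$x_{t+1}^2\le c\Big(A+\frac{D^2}t\Big)+\frac18\sum_{s\le t}\lambda_{s,t}x_s^2.$$

Since $x_1\le D$ and $\sum_s\lambda_{s,t}/s=2/(t+1)$, induction gives $x_t^2\le3c(A+D^2/t)$. This is (5), and (6) follows. □

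## 3 Applications

We now take $\mathcal C$ to be a norm ball of radius $r$. The interior point assumption enters through the *relative* slack $\delta\in(0,1)$ in the radius, which does not deteriorate with the dimension. For the factor $1.1$ above, $\delta=1/11$.

### 3.1 Sparse learning

Let $\mathcal C=\{\theta\in\mathbb R^n:\|\theta\|_1\le r\}$.

**Proposition 1.** *Assume H3, with $\Sigma_{jj}=1$ for all $j$ and $\mu I\preceq\Sigma\preceq LI$. Let $1\le k\le n/2$, and let $\theta'$ be any $k$-sparse vector with $\|\theta'\|_1\le(1-\delta)r$. Then, for all $t\ge1$,*

$$\mathbb E\|\theta_t-\bar\theta\|_\Sigma^2\lesssim\|\theta'-\bar\theta\|_\Sigma^2+\frac{\sigma^2k\log n}{\mu\delta^2b}+r^2\left(\frac{\log(nT)}b+\frac{L^3\log^2n}{n^{(1-\alpha)/(1+\alpha)}}+\frac1t\right).$$

**Remark 3.** Fix $\alpha,\delta,\mu,L$ and $c<(1-\alpha)/(1+\alpha)$. Suppose that $\theta'=\bar\theta$ is admissible, $r=O(\sigma\sqrt k)$ and $T\le n^c$. Then the risk is $O(\sigma^2k\log n/T)$ for every $t\ge T$. Any $c<1$ is allowed if the constant $\alpha$ is small enough. The condition on $r$ holds whenever $r=O(\|\bar\theta\|_1)$ and $\|\bar\theta\|_2=O(\sigma)$.

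For Gaussian noise and $T\gtrsim k\log n$, this is the minimax order over $k$-sparse vectors (Raskutti et al., 2011). The lower bound uses vectors of Euclidean norm $O(\sigma)$, so it also applies at bounded signal-to-noise ratio.

### 3.2 Low-rank matrix estimation

Let $\mathcal C$ be the trace-norm ball of radius $r$ in $\mathbb R^{m_1\times m_2}$, with $m_1\le m_2$. Each iteration computes one top singular pair.

**Proposition 2.** *Assume H3 with $\Sigma=I$. Let $1\le k\le m_1/2$, and let $\theta'$ have rank at most $k$ and trace norm at most $(1-\delta)r$. Then, for all $t\ge1$,*

$$\mathbb E\|\theta_t-\bar\theta\|_2^2\lesssim\|\theta'-\bar\theta\|_2^2+\frac{\sigma^2km_2}{\delta^2b}+r^2\left(\frac{m_2+\log T}b+\frac1{m_1}+\frac1t\right).$$

**Remark 4.** Suppose that $\theta'=\bar\theta$ is admissible, $T\le m_1m_2$ and $t\ge T/m_2$. The bound is then of order $(\sigma^2k/\delta^2+r^2)m_2/b$. For fixed $\alpha,\delta$ and $r=O(\sigma\sqrt k)$, this is $O(\sigma^2km_2/T)$, with no logarithmic factor. It is the minimax order for Gaussian noise and $T\gtrsim km_2$ (Candès and Plan, 2011; Rohde and Tsybakov, 2011). The proposition does not cover entrywise sampling, as in matrix completion.

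### 3.3 Learning with general losses

The effect does not depend on Gaussian data or on the square loss. Let $\mathcal C$ be the $\ell_1$ ball again, and let $f_i(\theta)=\ell(\langle X_i,\theta\rangle,Y_i)$ for i.i.d. pairs $(X_i,Y_i)$. Derivatives of $\ell$ refer to its first argument.

**A1.** *The vector $X_1$ is uniform on $\{-1,1\}^n$. The conditional law of $Y_1$ given $X_1$ depends only on the coordinates in a set $S$, where $1\le k:=|S|\le n/2$.*

**A2.** *The loss is convex and twice differentiable, with $0<\mu\le\ell''\le L$ on $[-r,r]$. The vector $\bar\theta$ is supported on $S$, with $\|\bar\theta\|_1\le(1-\delta)r$ and $\mathbb E\nabla f_1(\bar\theta)=0$. Finally, $\sigma^2:=\mathbb E\,\ell'(\langle X_1,\bar\theta\rangle,Y_1)^2$ is finite.*

This setting includes logistic and Poisson regression, with $\mu$ and $L$ depending on $r$.

**Proposition 3.** *Assume A1 and A2. Let $p\in(1,2)$ satisfy $p-1\ge\alpha^{2-2/p}$. With a constant depending only on $\mu$ and $L$, for all $t\ge1$,*

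$$\mathbb E\|\theta_t-\bar\theta\|_2^2\lesssim\Big(\frac{\sigma^2k}{\delta^2}+r^2\Big)\frac{\log n}b+\frac{r^2\log^2n}{n^{2/p-1}}+\frac{r^2}t.$$

For $\alpha=1/2$ one can take $p=8/5$. Any $p>1$ is allowed for small enough $\alpha$.

## 4 Comparison with Empirical Risk Minimization

Assume H3 with $\Sigma=I$ and $w_i\sim\mathcal N(0,1)$, and fix $r>1$. Consider two sequences of problems.

- **(i)** $\mathcal C$ is the $\ell_1$ ball, $\bar\theta=e_1$ and $n=T^4$. Set $\phi_T=(T\log T)^{-1/2}$.
- **(ii)** $\mathcal C$ is the trace-norm ball in $\mathbb R^{m\times m}$, $\bar\theta=e_1e_1^\top$ and $T=m^2$. Set $\phi_T=m^{-7/10}$.

**Proposition 4.** *In both cases there is $c=c(r)>0$ such that, with probability tending to one, every $\theta\in\mathcal C$ with $F_T(\theta)\le\min_{\mathcal C}F_T+c\phi_T$ satisfies $\|\theta-\bar\theta\|_2^2\ge c\phi_T$.*

For $\alpha=1/2$ and all $t\ge T$, Propositions 1 and 2 bound the risk of sFW by $O(T^{-1}\log T)$ and $O(1/m)$, respectively. Proposition 4 applies to exact Frank-Wolfe and to variance-reduced methods once they have solved (1) to the stated accuracy. It makes no claim about early stopping, or about procedures that tune the radius.

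## A Additional Results

### Proof of Lemma 1

For $t\ge0$ we have $\mathbb E\|v_t\|_2^2=1$, so

$$\mathbb E(1-\|v_t\|_2)^2\le\operatorname{Var}(\|v_t\|_2^2)\le\kappa_4/b.$$

This settles $t=0$. For $t\ge1$,

$$\|u_t-v_t\|_2\le\big|1-\|v_t\|_2\big|+2|\langle v_t,u_0\rangle|.$$

Given $w$, the mean of $\langle v_t,u_0\rangle^2$ is $\sum_iv_{0,i}^2u_{0,i}^2$. If $\|v_0\|_2^2\ge1/2$, this is at most $2\sum_iv_{0,i}^4$. Otherwise it is at most $1/2$, and that event has probability at most $4\kappa_4/T$ by Chebyshev's inequality. The first claim follows.

Next,

$$|\langle u_1,u_2\rangle|\le\|u_1-v_1\|_2+2\|u_2-v_2\|_2+|\langle v_1,v_2\rangle|.$$

Indeed, this is trivial if $\|u_1-v_1\|_2>1$, and otherwise $\|v_1\|_2\le2$. Finally, $\mathbb E\langle v_1,v_2\rangle^2\le\kappa_4/T$. □

### Proof of Lemma 2

Let $\zeta_i$ be $\eta_{1,i}$ times an independent random sign, and define

$$\varphi(\mathbf X,x):=\mathbb E_\zeta\Big|\sum_i\zeta_ix_iX_i\Big|_{\mathcal C},\qquad M':=\max_{\|x\|_2=1}\varphi(\mathbf X,x).$$

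Symmetrization gives $M\le2M'$. The function $\varphi$ is convex and even in each $x_i$, hence nondecreasing in $|x_i|$.

Let $a(\zeta)\in\mathcal C-\mathcal C$ attain the seminorm in $\varphi(\mathbf X,x)$. Bessel's inequality gives $\sum_i\|\mathbb E\zeta_ia(\zeta)\|_2^2\le D^2$. By Cauchy–Schwarz, for any $\mathbf X'$,

$$\varphi(\mathbf X,x)-\varphi(\mathbf X',x)\le D\Big(\sum_ix_i^2\|X_i-X_i'\|_2^2\Big)^{1/2}.\tag{11}$$

Thus $M'$ is $D$-Lipschitz in $\mathbf X$ and has variance at most $D^2$. It remains to bound its mean.

**Rounding.** Choose a measurable maximizer $x$, and order its entries so that $|x_{i_1}|\ge|x_{i_2}|\ge\cdots$. Let $N=\lfloor\log_2T\rfloor+1$, and set

$$n_l:=\big\lceil N2^lx_{i_{2^l}}^2\big\rceil\quad(0\le l<N),\qquad\bar x_j^2:=\min_{l:\,2^l\le j}\frac{n_l}{N2^l}.$$

Since $\sum_l2^lx_{i_{2^l}}^2\le2$, we have $\sum_ln_l\le3N$. The nonnegative vector $\bar x$ is therefore nonincreasing, satisfies $\bar x_j\ge|x_{i_j}|$ and $\|\bar x\|_2^2\le3$, and takes at most $\binom{4N}N\le16^N$ values.

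**Coupling.** Condition on a value of $\bar x$ that has probability $P>0$. By a union bound over indices, the law of $(X_{i_1},\dots,X_{i_j})$ has density at most $T^j/P$ with respect to the standard Gaussian measure. Let $H_j\ge0$ be the successive terms in the chain rule for relative entropy. Then

$$H_1+\dots+H_j\le j\log T+\log(1/P).$$

The squared Wasserstein distance to a standard Gaussian is at most twice the relative entropy (Talagrand, 1996). Apply this successively to the conditional laws of the ordered rows. We obtain a coupling with i.i.d. standard Gaussian vectors $G_j$ such that $\mathbb E\|X_{i_j}-G_j\|_2^2\le2H_j$.

Summation by parts gives $\sum_j\bar x_j^2H_j\le3\log(T/P)$. Also, $\mathbb E\varphi((G_j),\bar x)\le2\sqrt3\,\mathcal W$. By (11),

$$\mathbb E[M'\mid\bar x]\le2\sqrt3\,\mathcal W+D\sqrt{6\log(T/P)}.$$

The mean of $\log(1/P)$ is the entropy of $\bar x$, which is at most $N\log16\lesssim\log T$. Jensen's inequality completes the proof. □

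### Two lemmas for the applications

**Lemma 3.** *For every $g$, the denoiser (4) satisfies*
$$\|\hat\theta-\bar\theta\|_\Sigma^2\le\|g\|_{\Sigma^{-1}}^2+\|\nabla\Phi_\tau(Z+g)-\bar\theta\|_\Sigma^2.$$

*Proof.* We may assume $\Sigma=I$. Put $\Delta=\hat\theta-\bar\theta$ and $v=\nabla\Phi_\tau(Z+g)-\bar\theta$. Since $\hat\theta=\nabla\Phi_\tau(Z-\Delta)$, monotonicity of the gradient gives $\langle\Delta+g,\Delta-v\rangle\le0$. Hence $\|\Delta\|_2\le\frac12(\|v-g\|_2+\|v+g\|_2)$. Square this and use the parallelogram identity. □

**Lemma 4.** *Let $\mathcal C$ be the ball of radius $r$ for a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$, and let $\Phi(g)=\mathbb Eh(g+\xi)$ with $\xi$ integrable. Let $V$ be a subspace and let $\theta'\in V$ satisfy $\|\theta'\|\le(1-\delta)r$. There are $g\in V$ and $y\in\partial\Phi(g)$ such that the orthogonal projection of $y$ onto $V$ is $\theta'$ and $\|g\|_\star\le2\mathbb E\|\xi\|_\star/\delta$.*

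*Proof.* The function $\Phi(g)-\langle g,\theta'\rangle$ equals $r\mathbb E\|\xi\|_\star$ at zero and is at least $\delta r\|g\|_\star-r\mathbb E\|\xi\|_\star$. It therefore has a minimizer on $V$ that satisfies the stated bound. The optimality condition supplies $y$. □

### Proof of Proposition 1

Let $S$ be a set of size $k$ containing the support of $\theta'$. Put $\xi=Z+\tau G$, whose law is $\mathcal N(0,\sigma^2\Sigma/b)$. Apply Lemma 4 conditionally on $Z$, with $V=\mathbb R^S$. We obtain $g$ supported on $S$ such that $y=\nabla\Phi_\tau(Z+g)$ agrees with $\theta'$ on $S$, and

$$\mathbb E\|g\|_{\Sigma^{-1}}^2\le\frac{4k\,\mathbb E\|\xi\|_\infty^2}{\mu\delta^2}\lesssim\frac{\sigma^2k\log n}{\mu\delta^2b}.$$

Let $J=\arg\max_{j\notin S}|\xi_j|$. If the atom $a(g+\xi)$ is supported outside $S$, it is supported at $J$. Thus $|y_j|\le r\,\mathbb P(J=j\mid Z)$ for $j\notin S$. Define $J'$ in the same way from $\xi'=Z+\tau G'$, where $G'$ is an independent copy of $G$. Then

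$$\mathbb E\|y-\theta'\|_2^2\le r^2\,\mathbb P(J=J').\tag{12}$$

We use Theorem 1(i) of Chen et al. (2015). If a centered Gaussian vector $(N_j)$ has unit variances and covariance at most $\beta I$, then

$$\mathbb P(N_j\in A_j\text{ for all }j)\le\prod_j\mathbb P(N_j\in A_j)^{1/\beta}.$$

Choose $u$ so that $\mathbb P(|\xi_j|\ge u)=\pi:=\min(1,2L\log n/n)$. If $J=J'$, then either one of the two maxima is below $u$, or some $j$ has $|\xi_j|\ge u$ and $|\xi_j'|\ge u$. The correlation of $\xi_j$ and $\xi_j'$ is $\alpha$. Taking $\beta=L$ for the first event and $\beta=1+\alpha$ for the second,

$$\mathbb P(J=J')\le2(1-\pi)^{(n-k)/L}+n\pi^{2/(1+\alpha)}\lesssim\frac{L^2\log^2n}{n^{(1-\alpha)/(1+\alpha)}}.$$

Lemma 3 now bounds $R$, since $\|y-\bar\theta\|_\Sigma^2\le2L\|y-\theta'\|_2^2+2\|\theta'-\bar\theta\|_\Sigma^2$. Conclude with (6), $D\le2r$ and $\mathcal W\le r\sqrt{2\log(2n)}$. □

### Proof of Proposition 2

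The next lemma replaces the bound on $\mathbb P(J=J')$.

**Lemma 5.** *Let $d\le d'$. Let $F:\mathbb R^{d\times d'}\to\mathbb R$ be convex, $1$-Lipschitz for the operator norm, and invariant under left and right orthogonal multiplication. If $\Gamma,\Gamma'$ are independent standard Gaussian matrices and $\alpha\le1/2$, then*

$$\mathbb E\Big\|\mathbb E\big[\nabla F(\sqrt\alpha\,\Gamma+\sqrt{1-\alpha}\,\Gamma')\mid\Gamma\big]\Big\|_2^2\lesssim\frac1d.$$

*Proof.* The gradient has trace norm at most one, so we may assume that $d$ is large. Let $z_1>\dots>z_d$ be the singular values of $\Gamma$.

**Step 1: many singular values are close to the largest.** We claim that for an absolute constant $C$ and every integer $K\in[\sqrt d,d/27]$,

$$\mathbb P\big(z_1-z_{2K}>Cd^{-1/6}K^{2/3}\big)\le1/d.\tag{13}$$

The $z_i$ have the law of the singular values of a lower bidiagonal matrix with independent entries $B_{ii}\sim\chi_{d'-i+1}$ and $B_{i+1,i}\sim\chi_{d-i}$ (Dumitriu and Edelman, 2002). Put $l=\lceil(d/K)^{1/3}\rceil$, so that $2Kl\le d/2$. Keep the first $2Kl$ rows and columns, and delete every $l$th column. The resulting submatrix is block diagonal, with $2K$ bidiagonal blocks of size $l\times(l-1)$.

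Let $x=3\sqrt{\log d}$ and $\epsilon=x+2Kl/\sqrt d$. We have $\mathbb E\chi_\nu\ge\sqrt{\nu-1}$ and $\mathbb Ez_1\le\sqrt d+\sqrt{d'}$. By Gaussian concentration, with probability at least $1-1/d$:

- $z_1\le\sqrt d+\sqrt{d'}+x$;
- every block has diagonal entries at least $\sqrt{d'}-\epsilon$ and subdiagonal entries at least $\sqrt d-\epsilon$.

The block with constant entries $\sqrt{d'}$ and $\sqrt d$ has nonnegative top singular vectors, and its norm is

$$\big(d+d'+2\sqrt{dd'}\cos(\pi/l)\big)^{1/2}\ge\sqrt d+\sqrt{d'}-\pi^2\sqrt d/l^2.$$

Testing each random block against these vectors loses at most $2\epsilon$. Since $z_{2K}$ is at least the smallest block norm,

$$z_1-z_{2K}\le\frac{\pi^2\sqrt d}{l^2}+\frac{4Kl}{\sqrt d}+3x\lesssim d^{-1/6}K^{2/3}.$$

**Step 2: a Nash-type inequality.** Let $P_s$ be the Ornstein–Uhlenbeck semigroup. Put $\psi=P_s\nabla F$ and $N(s)=\mathbb E\|\psi(\Gamma)\|_2^2\le1$. For $s>0$,

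$$N'(s)=-2\,\mathbb E\|\nabla\psi(\Gamma)\|_{\mathrm{HS}}^2.$$

The map $\psi=e^s\nabla P_sF$ is the gradient of a smooth, convex, invariant function, and its values have trace norm at most one. By sign symmetries, $\psi(\operatorname{diag}z)$ is diagonal. Monotonicity of the gradient under swaps and sign changes shows that its entries satisfy $\psi_1\ge\dots\ge\psi_d\ge0$. In particular, $\psi_j\le1/j$ and $\sum_{j>K}\psi_j^2\le1/K$.

Rotate rows $i,j$ and columns $i,j$ by a common angle, and differentiate the equivariance relation. This shows that $e_ie_j^\top+e_je_i^\top$ is an eigenvector of the Jacobian, with eigenvalue $(\psi_i-\psi_j)/(z_i-z_j)$. These eigenvectors are orthogonal. Using $(\psi_i-\psi_j)^2\ge\psi_i^2/2-\psi_j^2$, we obtain

$$(z_1-z_{2K})^2\|\nabla\psi\|_{\mathrm{HS}}^2\ge\sum_{i\le K<j\le2K}(\psi_i-\psi_j)^2\ge\frac K2\Big(\|\psi\|_2^2-\frac3K\Big).$$

Together with (13) and $\|\psi\|_2\le1$, this gives an absolute $c>0$ such that

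$$N'(s)\le-c\,(d/K)^{1/3}\big(N(s)-4/K\big)\qquad(\sqrt d\le K\le d/27).\tag{14}$$

**Step 3: iteration over scales.** Let $K_j=2^j\lceil\sqrt d\rceil$. By (14), $N$ falls below $5/K_0$ within time $O(d^{-1/6}\log d)$. It then falls from $5/K_{j-1}$ to $5/K_j$ within additional time $c^{-1}(K_j/d)^{1/3}\log6$.

Stop at the last $K_j\le c_0d$. The total time is $O(c_0^{1/3})+o(1)$, which is less than $\frac12\log2$ for a small absolute constant $c_0$ and large $d$. Since $N$ is nonincreasing, $N(\frac12\log(1/\alpha))\le10/(c_0d)$, as required. □

We now prove the proposition. Choose bases in which $\theta'$ lies in the upper-left $k\times k$ block $V$. Let $P$ be the lower-right block and $O$ the pair of off-diagonal blocks. Subscripts denote projections onto these subspaces.

Apply Lemma 4 on $V$ with $\xi=Z_P+\tau G$. By Jensen's inequality,

$$\mathbb E\|\xi\|_{\mathrm{op}}\le\mathbb E\|Z+\tau G\|_{\mathrm{op}}\le2\sigma\sqrt{m_2/b}.$$

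We obtain a deterministic $g_0\in V$ such that $y:=\nabla\Phi_\tau(g_0+Z_P)$ satisfies $\mathbb Ey_V=\theta'$. In Lemma 3, take $g=g_0-Z_V-Z_O$. Then $\nabla\Phi_\tau(Z+g)=y$ and

$$\mathbb E\|g\|_2^2\le k\|g_0\|_{\mathrm{op}}^2+\frac{2\sigma^2km_2}T\lesssim\frac{\sigma^2km_2}{\delta^2b}.$$

Changing the signs of the last $m_1-k$ rows and the last $m_2-k$ columns fixes $g_0+Z_P$ and negates $O$. Hence $y_O=0$. For $x\in V$ and $z\in P$, define

$$H(x,z):=\mathbb E\,h(g_0+\tau x+\tau G_O+z+\tau G_P).$$

For fixed $x$, the function $z\mapsto\mathbb Eh(g_0+\tau x+\tau G_O+z)$ is convex and $r$-Lipschitz for the operator norm. It is orthogonally invariant because the law of $G_O$ is. After rescaling, Lemma 5 gives

$$\mathbb E\|\nabla_zH(x,Z_P)\|_2^2\lesssim r^2/m_1\qquad\text{for every }x.\tag{15}$$

Since $y_P=\mathbb E_{G_V}\nabla_zH(G_V,Z_P)$, it follows that $\mathbb E\|y_P\|_2^2\lesssim r^2/m_1$.

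For the remaining block, Gaussian integration by parts gives

$$y_V-\theta'=\tau^{-1}\mathbb E_{G_V}\big[G_V\big(H(G_V,Z_P)-\mathbb E_ZH(G_V,Z_P)\big)\big].$$

Apply Bessel's inequality in $G_V$, and then the Gaussian Poincaré inequality in $Z_P$. Since $\sigma^2/T\le\tau^2$, (15) yields

$$\mathbb E\|y_V-\theta'\|_2^2\le\frac{\sigma^2}{T\tau^2}\,\mathbb E\|\nabla_zH(G_V,Z_P)\|_2^2\lesssim\frac{r^2}{m_1}.$$

Lemma 3 now bounds $R$. Conclude with (6), $D\le2r$ and $\mathcal W\le2r\sqrt{m_2}$. □

### Proof of Proposition 3

Put $w_i=-\ell'(\langle X_i,\bar\theta\rangle,Y_i)$, and define

$$q(\theta):=F_T(\theta)-F_T(\bar\theta)-\langle\nabla F_T(\bar\theta),\theta-\bar\theta\rangle,\qquad\xi_t:=\frac1b\sum_{i\in B_t}w_iX_i.$$

Conditionally on the data, H1 and H2 hold for $q$, with $C_q\le4Lr^2$ and

$$e_t=\frac\kappa T\sum_i\eta_{t,i}\big(\ell'(\langle X_i,\theta_t\rangle,Y_i)+w_i\big)X_i.$$

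In this proof let $\omega=r\sqrt{\log n/b}$, and define $\varepsilon$ as before. The matrix deviation inequality gives $\mathbb E\varepsilon^2\lesssim\omega^2$. By A2, on $\mathcal C$,

$$\tfrac\mu2\big(\|\theta-\bar\theta\|_2-\varepsilon\big)_+^2\le q(\theta)\le\tfrac L2\big(\|\theta-\bar\theta\|_2+\varepsilon\big)^2.$$

Symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E|e_t|_{\mathcal C}\lesssim\omega\,\mathbb E\big(\|\theta_t-\bar\theta\|_2+\varepsilon\big),\qquad\mathbb E\|\xi_1\|_\infty^2\lesssim\sigma^2\log n/b.$$

**The comparator.** Apply Lemma 4 conditionally on the data, with $V=\mathbb R^S$ and $\theta'=\bar\theta$. Then $\mathbb E\|g\|_2^2\lesssim\sigma^2k\log n/(\delta^2b)$. There are finitely many batches, so $y$ is an average over batches of maximizers of $\langle g+\xi_1,\cdot\rangle$.

Let $J$ maximize $|\xi_{1,j}|$ over $j\notin S$, with uniform tie-breaking. In each maximizer, move the $\ell_1$ mass outside $S$ to coordinate $J$, with the sign of $\xi_{1,J}$. The result is still a maximizer. We may therefore assume that (12) holds, with $J'$ computed from an independent batch.

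**A hypercontractive inequality.** Let $x$ be uniform on $\{-1,1\}^T$, and set $s_i=x_i\mathbf 1\{i\in B_1\}$. For every function $\varphi$ of $s$,

$$\mathbb E\big(\mathbb E[\varphi\mid x]\big)^2\le\|\varphi\|_{L^p}^2.\tag{16}$$

For a single coordinate, write $\varphi=\varphi_0+cs$ with $\varphi_0$ even. The left side equals $(\mathbb E\varphi_0)^2+\alpha^2c^2$. The inequality of Ball et al. (1994) states that

$$\tfrac12\big(\|u+v\|_{L^p}^2+\|u-v\|_{L^p}^2\big)\ge\|u\|_{L^p}^2+(p-1)\|v\|_{L^p}^2.$$

With $u=\varphi_0$ and $v=cs$, it bounds the right side of (16) below by $(\mathbb E\varphi_0)^2+(p-1)\alpha^{2/p}c^2$. This suffices by the choice of $p$. Since $p\le2$, the inequality tensorizes by Minkowski's inequality.

**Bounding $\mathbb P(J=J')$.** Condition on $w$. By A1, the columns of $\mathbf X$ outside $S$ remain independent uniform sign vectors. Let $U_j$ be the randomized probability integral transform of $|\xi_{1,j}|$ given $(w,B_1)$. These variables are i.i.d. uniform, and we may take $J=\arg\max_{j\notin S}U_j$. Define $U_j'$ in the same way from the second batch.

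Let $\pi=\min(1,2\log n/n)$. Given column $j$ and the batch, the probability that $U_j\ge1-\pi$ is a function $\varphi(s)\in[0,1]$ with mean $\pi$. By (16), $\mathbb P(U_j\ge1-\pi,\ U_j'\ge1-\pi)\le\pi^{2/p}$. Hence

$$\mathbb P(J=J')\le2(1-\pi)^{n-k}+n\pi^{2/p}\lesssim n^{1-2/p}\log^2n.$$

Finally, $\langle g,y\rangle=\langle g,\bar\theta\rangle$. Theorem 1 therefore gives (10) with $x_t^2=\mathbb E\|\theta_t-\bar\theta\|_2^2$, $D=2r$ and $A=\mathbb E\|g\|_2^2+\mathbb E\|y-\bar\theta\|_2^2+\omega^2$. The same induction proves the result. □

### Proof of Proposition 4

Let $Z_0=\mathbf X^\top w/T$. Given $w$, its entries are i.i.d. $\mathcal N(0,\nu^2)$, where $\nu\sqrt T\to1$ in probability. Let $z_1\ge z_2\ge\cdots$ be its absolute entries in case (i), and its singular values in case (ii). We first show that, for $K=\lceil C/\phi_T\rceil$ with $C=C(r)$ large enough,

$$K(z_{K+1}-z_{4K})>r\tag{17}$$

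with probability tending to one.

In case (i), let $u_j$ be the level that $|\mathcal N(0,1)|$ exceeds with probability $j/n$. Binomial concentration gives $z_{K+1}\ge\nu u_{2K}$ and $z_{4K}\le\nu u_{3K}$ with probability tending to one. The hazard rate of $|\mathcal N(0,1)|$ at $u$ is at most $1+u$, so

$$u_{2K}-u_{3K}\ge\frac{\log(3/2)}{1+\sqrt{2\log n}}.$$

This gives (17).

In case (ii), we use eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10). With probability tending to one, for all $j\le m/2$, the number $z_j^2/(m\nu^2)$ is within $m^{0.1}j^{-1/3}m^{-2/3}$ of the upper $j/m$ quantile of the Marchenko–Pastur law. The density of that law vanishes like a square root at its upper edge. Hence $z_{K+1}-z_{4K}\gtrsim m^{-1/2}(K/m)^{2/3}$, which gives (17).

Let $\Pi$ be the Euclidean projection of $\bar\theta+Z_0$ onto $\mathcal C$. It soft-thresholds the ordered absolute entries, or the singular values, $\tilde z_j$ of $\bar\theta+Z_0$. Since $\bar\theta$ has sparsity or rank one, $z_{j+1}\le\tilde z_j\le z_{j-1}$.

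On the event (17), $\sum_j(\tilde z_j-z_{4K})_+>r$, so the threshold exceeds $z_{4K}\ge\tilde z_{4K+1}$. Thus $\Pi$ lies on the boundary of $\mathcal C$ and has sparsity or rank at most $4K$. Consequently,

$$\rho^2:=\|\Pi-\bar\theta\|_2^2\ge\frac{(r-1)^2}{4K+1}\ge c_1\phi_T$$

for some $c_1=c_1(r)>0$.

Up to an additive constant and the error in (7), $F_T(\theta)$ equals $\frac12\|\theta-\bar\theta-Z_0\|_2^2$. For $\theta\in\mathcal C$ with $\|\theta-\bar\theta\|_2\le\rho/2$, the projection inequality therefore gives

$$F_T(\theta)-F_T(\Pi)\ge\tfrac12\|\theta-\Pi\|_2^2-2\varepsilon\rho-\varepsilon^2\ge\rho^2/8-2\varepsilon\rho-\varepsilon^2.$$

By (7), $\mathbb E\varepsilon^2$ is $O(T^{-1}\log T)$ in case (i) and $O(1/m)$ in case (ii). Both are $o(\phi_T)$, so the right side exceeds $\rho^2/10$ with probability tending to one. Taking $c=c_1/10$ completes the proof. □
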